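# Length and Convergence Rates of Central Trajectories of Monotone Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proper cone $C$ in an $n$-dimensional Euclidean space $\mathcal E$, a logarithmically homogeneous self-concordant barrier $F$ for $C$, and a maximal monotone set $\mathcal M\subset\mathcal E\times\mathcal E$. Shida, Shindoh and Kojima proved that if the complementarity problem for a translate $\mathcal M+r$ is strictly feasible, then its central trajectory is continuous and accumulates at solutions as $\mu\searrow0$. With no further assumption on $C$, $F$ or $\mathcal M$, we prove that for almost every such shift $r$ the trajectory has finite length near $\mu=0$ and converges at the rate $O(\sqrt\mu)$. For $0<\alpha\le1/2$, the shifts at which the rate $O(\mu^\alpha)$ fails form a set of Hausdorff dimension at most $2n-1+\alpha/(1-\alpha)$. If $F$ is definable in an o-minimal structure, the bound improves to $2n-1+\alpha$ for $0<\alpha<1$. For a symmetric cone with its logarithmic barrier, the trajectory converges outside a set of shifts of dimension at most $2n-2$. Examples attain all three dimension bounds.

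**Key words** Central Trajectory, Complementarity Problem, Maximal Monotone Set, Self-Concordant Barrier, Finite Length, Hausdorff Dimension

## 1 Introduction.

An interior-point method follows the central trajectory toward the solution set, so its limiting behavior depends on how the trajectory ends. McLinden [20] and Güler [16] studied the trajectories of maximal monotone complementarity problems over the nonnegative orthant. Shida, Shindoh and Kojima [25] established existence and continuity over arbitrary proper cones. Their theorem does not say whether the trajectory converges, how fast it does so, or whether its length is finite. **This paper answers these three questions, in the same generality, for almost every translate of the problem, and gives optimal bounds on the dimension of the set of translates for which convergence is slow.**

Let $\mathcal E$ be a real inner product space of dimension $n$, and give $\mathcal E\times\mathcal E$ the product inner product. We write $|\cdot|$ for the norms. A set $\mathcal M\subset\mathcal E\times\mathcal E$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for any two of its points $(x,y),(x',y')$. It is *maximal* if it has no proper monotone extension. Our standing assumptions are those of [25]:

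- $C\subset\mathcal E$ is a proper cone (closed, convex, pointed, with nonempty interior), with dual cone $C^*$;
- $\mathcal M$ is maximal monotone.

For a *shift* $r=(p,q)\in\mathcal E\times\mathcal E$, we consider, as in [25, Section 3], the generalized complementarity problem

$$\mathbf{GCP}_r:\quad\text{find } z=(x,y)\in(\mathcal M+r)\cap(C\times C^*)\text{ with }\langle x,y\rangle=0.$$

For a primal-dual pair of conic linear programs, a shift changes the right-hand side and the cost.

**Definition 1.1.** ([22]) Let $\theta\ge1$. A convex $C^3$ function $F$ on $\operatorname{Int}C$ is a *$\theta$-logarithmically homogeneous self-concordant barrier*, or simply a *barrier*, if it tends to $\infty$ at the boundary of $C$ and

$$|D^3F(x)[h,h,h]|\le2\big(D^2F(x)[h,h]\big)^{3/2},\qquad F(tx)=F(x)-\theta\log t$$

for all $x\in\operatorname{Int}C$, $h\in\mathcal E$ and $t>0$. ∎

We use the following facts from [22, Chapter 2], valid for $x\in\operatorname{Int}C$.

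- $F''(x)$ is positive definite, $-F'(x)\in\operatorname{Int}C^*$, $F'(tx)=F'(x)/t$, and $\langle x,-F'(x)\rangle=\theta$.
- The ellipsoid $\{x+h:\langle h,F''(x)h\rangle\le1\}$ lies in $C$, and $\langle h,F''(x)h\rangle^{1/2}\le\langle h,-F'(x)\rangle$ for $h\in C$. Hence

$$h\in C\ \text{ and }\ \langle h,-F'(x)\rangle\le1\quad\Longrightarrow\quad x-h\in C.\tag{1}$$

Fix a barrier $F$ and put

$$H(\mu)=\{(x,-\mu F'(x)):x\in\operatorname{Int}C\}\quad(\mu>0),\qquad H(0)=\{(x,y)\in C\times C^*:\langle x,y\rangle=0\},$$

$$Z(\mu,r)=(\mathcal M+r)\cap H(\mu),\qquad \mathcal B=(\operatorname{Int}C\times\operatorname{Int}C^*)-\mathcal M.$$

Then $Z(0,r)$ is the solution set of $\mathrm{GCP}_r$, and $\mathcal B$ is the open set of strictly feasible shifts. For each $r\in\mathcal B$, [25, Theorem 1.2] gives the following.

- For $\mu>0$, the set $Z(\mu,r)$ consists of one point, the *center* $z(\mu,r)$.
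- The set $Z(0,r)$ is nonempty, compact and convex.
- The *central trajectory* $\mu\mapsto z(\mu,r)$ is continuous, and its accumulation points as $\mu\searrow0$ lie in $Z(0,r)$.

Let $\ell(\nu,\mu;r)$ be the Euclidean length of the trajectory over the parameter interval $(\nu,\mu]$. We say that the trajectory *converges at the rate* $\omega(\mu)$ if $|z(\mu,r)-z^*|=O(\omega(\mu))$ as $\mu\searrow0$ for some $z^*$. The constant may depend on $r$. Define

$$\mathcal S_0=\{r\in\mathcal B:\ z(\cdot,r)\text{ does not converge}\},$$

$$\mathcal S_\alpha=\{r\in\mathcal B:\ z(\cdot,r)\text{ does not converge at the rate }\mu^\alpha\}\qquad(\alpha>0).$$

We write $\mathcal H^d$ for Hausdorff measure, $\dim$ for Hausdorff dimension, and $U(r,\rho)$ for a closed ball. Finally, put

$$\operatorname{osc}(r,\rho)=\operatorname{diam}\bigcup_{r'\in U(r,\rho)}Z(0,r').$$

The main result holds for every $C$, $F$ and $\mathcal M$ as above.

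**Theorem 1.2.**

(i) *The map $z$ is locally Lipschitz on $(0,\infty)\times\mathcal B$. If $\mu,\rho>0$, $U(r,\rho)\subset\mathcal B$ and $z^*\in Z(0,r)$, then*

$$|z(\mu,r)-z^*|\le\operatorname{osc}(r,\rho)+\frac\rho2+\frac{\theta\mu}\rho.\tag{2}$$

(ii) *Let $U\subset\mathcal B$ be a closed ball of radius $R$, and let $0\le\nu<\mu$. The diameter $\Lambda$ of $\{z(\mu',r):0<\mu'\le\mu,\ r\in U\}$ is finite, and*

$$\frac1{\operatorname{vol}U}\int_U\ell(\nu,\mu;r)^2\,dr\le\frac{8n\theta\Lambda}R\big(\sqrt\mu-\sqrt\nu\big)^2.\tag{3}$$

*In particular, $\ell(0,1;r)<\infty$ for almost every $r\in\mathcal B$.*

(iii) *The set $\mathcal S_0$ has $\sigma$-finite $\mathcal H^{2n-1}$-measure, and*

$$\mathcal H^{\,2n-1+\alpha/(1-\alpha)}(\mathcal S_\alpha)=0\qquad(0<\alpha\le1/2).$$

*In particular, the trajectory converges at the rate $\sqrt\mu$ for almost every $r\in\mathcal B$.*

For the usual barriers more is true, still with $\mathcal M$ arbitrary. Call $F$ *definable* if its graph belongs to an o-minimal structure on the real field [9]. Examples are the logarithmic barriers of hyperbolicity cones and the standard barriers of the exponential and power cones.

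**Theorem 1.3.**

(i) *Suppose that $F$ is definable. Then $\dim\mathcal S_\alpha\le2n-1+\alpha$ for $0<\alpha<1$, and the trajectory converges at the rate $\mu\log(1/\mu)$ for almost every $r\in\mathcal B$.*

(ii) *Suppose that $\mathcal E$ is a Euclidean Jordan algebra with the trace inner product, $C$ is its symmetric cone, and $F=-\log\det$. Then $\mathcal S_0$ has $\sigma$-finite $\mathcal H^{2n-2}$-measure. For almost every $r\in\mathcal B$ there are $z^*$ and $d$ with $z(\mu,r)=z^*+\mu d+o(\mu)$.*

None of the dimension bounds can be lowered, and the exponent $1/2$ cannot be raised.

**Theorem 1.4.**

(i) *Let $\omega$ be a positive function with $\omega(\mu)=o(\sqrt\mu)$. There are a proper cone $C\subset\mathbb R^3$ and a maximal monotone linear subspace $\mathcal M$ such that, for every barrier for $C$,*

$$\dim\mathcal S_\alpha=5+\frac\alpha{1-\alpha}\qquad(0<\alpha\le1/2),$$

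*and convergence at the rate $\omega(\mu)$ fails on a subset of $\mathcal B$ of positive volume.*

(ii) *For $C=\mathbb R^3_+$, there are a barrier and a maximal monotone linear subspace with $\dim\mathcal S_0=5$.*

(iii) *For $C=\mathbb R_+$ and $F=-\log x$, there is an $\mathcal M$ with $\dim\mathcal S_\alpha=1+\alpha$ for all $0<\alpha<1$. For this $\mathcal M$, some ball $U$ and some $c>0$, the left side of (3) with $\nu=0$ is at least $c\mu$ for all small $\mu$.*

(iv) *For $C=\mathbb R^2_+$ with the logarithmic barrier, there is an $\mathcal M$ with $\dim\mathcal S_0=2$.*

Earlier convergence theorems need additional structure. McLinden [20] assumes strict complementarity over the orthant. Halická, de Klerk and Roos [17] treat linear semidefinite programs, and Graña Drummond and Peterzil [15] treat convex semidefinite programs with analytic data. For linear semidefinite programs, the rate $\mu$ holds under strict complementarity [18], which is a generic property [2]. For general cones, the recent paper [8] describes the end of a related trajectory through its accumulation points. On the negative side, central paths of smooth convex programs can have infinite variation [14], and paths defined by Legendre functions can diverge [4]. The genericity theorems of [3, 10, 23] concern uniqueness, nondegeneracy and optimality conditions of solutions.

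To our knowledge, (3) is the first bound on the Euclidean length up to $\mu=0$ that holds for arbitrary cones, barriers and maximal monotone sets. The optimal bounds on $\dim\mathcal S_\alpha$ for $\alpha>0$, and the codimension-two bound in Theorem 1.3 (ii), also appear to be new. The assertion about $\mathcal S_0$ in Theorem 1.2 is included for comparison: given Lemma 2.2 below, it also follows from Zajíček's theorem [26] on the points where a monotone operator is multivalued. We make no claim of convergence for a prescribed shift. Parts (ii) and (iv) of Theorem 1.4 show that such a claim would be false.

The proof of Theorem 1.2 treats all the problems $\mathrm{GCP}_r$ together. After a linear change of variables, the center is a monotone function of $r$, up to an error proportional to the squared increment of $\sqrt\mu$. It follows that the squared speed of the trajectory is bounded by a divergence in $r$, which can be integrated. For the dimension bounds we use Minty's parametrization, in the geometric manner of Alberti and Ambrosio [1].

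## 2 Proof of Theorem 1.2

We begin with three lemmas. The symbol $\Delta$ denotes the difference between a primed quantity and the corresponding unprimed one.

For $\mu\ge0$ and $u\in\mathcal E$, exactly one $(x,y)\in H(\mu)$ satisfies $x-y=u$. Its first component $P_\mu(u)$ minimizes $\mu F(x)+|x-u|^2/2$ if $\mu>0$, and is the projection of $u$ onto $C$ if $\mu=0$. This is the smoothing map of Chua and Li [7]. Estimate (5) below is known; see [6].

**Lemma 2.1.** *If $\mu,\nu\ge0$, $(x,y)\in H(\mu)$ and $(x',y')\in H(\nu)$, then*

$$\langle\Delta x,\Delta y\rangle\le\theta\big(\sqrt\mu-\sqrt\nu\big)^2.\tag{4}$$

*Consequently,*

$$|P_\mu(u)-P_0(u)|\le\sqrt{\theta\mu}.\tag{5}$$

*Proof:* Since $\langle x,y\rangle=\theta\mu$ and $\langle x',y'\rangle=\theta\nu$, inequality (4) says that

$$\langle x,y'\rangle+\langle x',y\rangle\ge2\theta\sqrt{\mu\nu}.$$

This is clear if $\mu\nu=0$. Otherwise it is the monotonicity of $F'$ at the points $x/\sqrt\mu$ and $x'/\sqrt\nu$, where $-F'$ takes the values $y/\sqrt\mu$ and $y'/\sqrt\nu$. Taking $\nu=0$ and $\Delta x=\Delta y$ gives (5). ∎

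Let $J(x,y)=(y,x)$. This is a symmetric isometry with trace zero. Define

$$W_\mu(r)=\{J(r-2z):z\in Z(\mu,r)\}\qquad(r\in\mathcal E\times\mathcal E).$$

Recall Minty's theorem [24, Chapter 12]: a monotone operator $T$ is maximal if and only if $I+T$ is onto, and then $(I+T)^{-1}$ is single-valued and nonexpansive.

**Lemma 2.2.**

(1) *If $w\in W_\mu(r)$ and $w'\in W_\nu(r')$, then*

$$\langle\Delta w,\Delta r\rangle\ge-2\theta\big(\sqrt\mu-\sqrt\nu\big)^2.\tag{6}$$

(2) *$W_0$ is maximal monotone. Put $\Pi=(I+W_0)^{-1}$. The Lipschitz map $\Phi(u,v)=\Pi(u-v,-u-v)$ satisfies*

$$\Phi(x-y,\ x+y-p-q)=r\qquad\text{for all }r=(p,q)\text{ and }(x,y)\in Z(0,r).\tag{7}$$

(3) *The sets $Z(\mu,r)$ are uniformly bounded when $(\mu,r)$ ranges over a compact subset of $[0,\infty)\times\mathcal B$.*

*Proof:* (1) Expanding the inner product gives

$$\tfrac12\langle\Delta w,\Delta r\rangle=\langle\Delta x-\Delta p,\Delta y-\Delta q\rangle-\langle\Delta x,\Delta y\rangle.$$

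The first term on the right is nonnegative because $\mathcal M$ is monotone. Apply (4) to the second.

(2) By (6), $W_0$ is monotone. For $z=(x,y)\in Z(0,r)$, put $u=x-y$ and $v=x+y-p-q$. Then

$$r+J(r-2z)=(u-v,-u-v).$$

Every pair $(u,v)$ arises in this way: choose $z\in H(0)$ with $x-y=u$, choose $(a,b)\in\mathcal M$ with $a+b=v$, and set $r=z-(a,b)$. Hence $I+W_0$ is onto, and (7) follows.

(3) Let $r_0\in\mathcal B$ and choose $m_0\in\mathcal M$ with $m_0+r_0\in\operatorname{Int}(C\times C^*)$. For $r$ near $r_0$, the point $(x_r,y_r)=m_0+r$ stays in a compact subset of that interior. For $(x,y)\in Z(\mu,r)$, monotonicity gives

$$\langle x,y_r\rangle+\langle x_r,y\rangle\le\theta\mu+\langle x_r,y_r\rangle.$$

The left side is at least a fixed positive multiple of $|x|+|y|$. A finite covering finishes the proof. ∎

For gradients of convex functions, an estimate of the type (8) below was proved by Carlier, Delalande and Mérigot [5, Section 2]. The case $s=1$ of the lemma also follows from Mignot's theorem [21].

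**Lemma 2.3.** *For $0<s\le1$, we have $\operatorname{osc}(r,\rho)=O(\rho^s)$ as $\rho\searrow0$ for $\mathcal H^{2n-1+s}$-almost every $r\in\mathcal B$. The set of $r\in\mathcal B$ for which $Z(0,r)$ has more than one point has $\sigma$-finite $\mathcal H^{2n-1}$-measure.*

*Proof:* Define a Borel measure by $m(A)=\operatorname{vol}\Pi^{-1}(A)$. By Lemma 2.2 (3), it is finite on compact subsets of $\mathcal B$. Let $\beta$ be the volume of the unit ball of $\mathbb R^{2n-1}$. We claim that

$$\beta\rho^{2n-1}\operatorname{osc}(r,\rho)\le m(U(r,2\rho))\qquad\text{if }U(r,2\rho)\subset\mathcal B.\tag{8}$$

The set $T=\Pi^{-1}(U(r,\rho))$ is compact. The continuous map $\Pi$ sends it onto a ball, and the fibers $r'+W_0(r')$ are convex. Therefore $T$ is connected. For any two points of the graph of $W_0$, monotonicity gives

$$|\Delta z|\le\tfrac12(|\Delta r|+|\Delta w|)\le|\Delta r+\Delta w|.$$

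Thus $\operatorname{diam}T\ge\operatorname{osc}(r,\rho)$.

Join two farthest points of $T$ by a segment. Every hyperplane crossing the segment orthogonally meets $T$. Its intersection with the $\rho$-neighborhood of $T$ therefore contains a $(2n-1)$-dimensional ball of radius $\rho$. This neighborhood lies in $\Pi^{-1}(U(r,2\rho))$ because $\Pi$ is nonexpansive. Fubini's theorem proves (8).

We now use the density theorem for Radon measures [19, Theorem 6.9]. It states that if $\limsup_{\rho\searrow0}m(U(r,\rho))/\rho^d\ge\lambda>0$ on a Borel set $A$, then $\mathcal H^d(A)\le c_d\,m(A)/\lambda$. Apply it inside compact subsets of $\mathcal B$. The upper limit is then infinite only on an $\mathcal H^d$-null set, and positive only on a set of $\sigma$-finite $\mathcal H^d$-measure. In view of (8), the choices $d=2n-1+s$ and $d=2n-1$ give the two assertions. ∎

**The Proof of Theorem 1.2.**

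(i) Let $(\mu,r)$ range over a compact subset of $(0,\infty)\times\mathcal B$. The centers $(x,y)$ are bounded, and hence so is $F'(x)=-y/\mu$. For a fixed $x_0\in\operatorname{Int}C$, the inequality $F(x)\le F(x_0)+\langle F'(x),x-x_0\rangle$ bounds $F(x)$ from above. The points $x$ therefore lie in a compact convex subset of $\operatorname{Int}C$, on which $F'$ is Lipschitz and strongly monotone. For two such centers,

$$|\Delta y|\le c_1(|\Delta x|+|\Delta\mu|),\qquad\langle\Delta x,\Delta y\rangle\le-c_2|\Delta x|^2+c_1|\Delta x||\Delta\mu|,$$

with positive constants $c_1,c_2$. Put $\varepsilon=|\Delta\mu|+|\Delta r|$. Then

$$0\le\langle\Delta x-\Delta p,\Delta y-\Delta q\rangle\le-c_2|\Delta x|^2+c_3(\varepsilon|\Delta x|+\varepsilon^2)$$

for a constant $c_3$. Hence $|\Delta z|=O(\varepsilon)$, which is the Lipschitz property.

To prove (2), let $z=z(\mu,r)$ and $h=(z^*-z)/|z^*-z|$. Put $r'=r+\rho Jh$ and choose $z'\in Z(0,r')$. Inequality (6) becomes

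$$\rho^2\langle h,Jh\rangle-2\rho\langle z'-z,h\rangle\ge-2\theta\mu.$$

Consequently,

$$|z^*-z|=\langle z^*-z',h\rangle+\langle z'-z,h\rangle\le\operatorname{osc}(r,\rho)+\frac\rho2+\frac{\theta\mu}\rho.$$

(ii) Lemma 2.2 (3) shows that $\Lambda<\infty$. For $t>0$, put $\zeta(t,r)=z(t^2,r)$ and $w(t,r)=J(r-2\zeta(t,r))$. By (i) and Rademacher's theorem, these maps are differentiable at almost every $(t,r)$. At such a point, apply (6) to $(t,r)$ and $(t+\varepsilon\tau,r+\varepsilon h)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. We obtain

$$\langle D_rw\,h,h\rangle+\tau\langle\partial_tw,h\rangle+2\theta\tau^2\ge0\qquad\text{for all }\tau\text{ and }h.$$

The discriminant in $\tau$ is nonpositive, so

$$\langle\partial_tw,h\rangle^2\le8\theta\langle D_rw\,h,h\rangle.$$

Sum over $h$ in an orthonormal basis. Since $|\partial_tw|=2|\partial_t\zeta|$ and $\operatorname{tr}J=0$, the result is

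$$|\partial_t\zeta|^2\le-4\theta\operatorname{div}_r(J\zeta).\tag{9}$$

Fix one of the centers $z_0$ occurring in the definition of $\Lambda$. For almost every $t\in(0,\sqrt\mu)$, inequality (9) holds for almost every $r\in U$. Apply the divergence theorem to the Lipschitz field $J(\zeta(t,\cdot)-z_0)$, whose norm on $U$ is at most $\Lambda$. This gives

$$\int_U|\partial_t\zeta(t,r)|^2\,dr\le4\theta\Lambda\operatorname{area}(\partial U)=\frac{8n\theta\Lambda}R\operatorname{vol}U.\tag{10}$$

Each curve $\zeta(\cdot,r)$ is locally Lipschitz, so the Cauchy–Schwarz inequality gives

$$\ell(\nu,\mu;r)^2=\Big(\int_{\sqrt\nu}^{\sqrt\mu}|\partial_t\zeta|\,dt\Big)^2\le\big(\sqrt\mu-\sqrt\nu\big)\int_{\sqrt\nu}^{\sqrt\mu}|\partial_t\zeta|^2\,dt.$$

Integrating over $U$ and using (10) proves (3). The last assertion of (ii) follows because countably many such balls cover $\mathcal B$.

(iii) If $Z(0,r)$ is a single point, the trajectory converges to it. Lemma 2.3 therefore gives the assertion on $\mathcal S_0$.

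For $0<\alpha\le1/2$, put $s=\alpha/(1-\alpha)\in(0,1]$. Outside an $\mathcal H^{2n-1+s}$-null set we have $\operatorname{osc}(r,\rho)=O(\rho^s)$. For such $r$, taking $\rho=\mu^{1-\alpha}$ in (2) gives $|z(\mu,r)-z^*|=O(\mu^\alpha)$. ∎

The null sets removed in the proof of (iii) depend only on $C$ and $\mathcal M$. They serve for all barriers at once.

## 3 Proof of Theorem 1.3

Each center determines an exact solution of a nearby problem. Let $z(\mu,r)=(x,y)$, $u=x-y$ and $g=P_\mu(u)-P_0(u)$. Then $(x-g,y-g)\in H(0)$, and so

$$z(\mu,r)-(g,g)\in Z\big(0,r-(g,g)\big).\tag{11}$$

For a definable barrier, the bound (5) on $g$ can be improved away from a small set. We use these standard properties of definable sets [9, Chapters 3, 4 and 7].

- The members of a definable family have a uniformly bounded number of connected components.
- A definable set is a finite union of $C^1$ manifolds.
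- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$.
- $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<\dim\Gamma$ for every nonempty definable set $\Gamma$.

**Lemma 3.1.** *If $F$ is definable, there is a definable set $D\subset\mathcal E$ of dimension at most $n-1$ such that, for every $u_0\notin D$,*

$$P_\mu(u)-P_0(u)=O(\mu\log(1/\mu))\qquad\text{as }(\mu,u)\to(0,u_0),\ \mu>0.$$

*Proof:* Let $f_\mu(u)=\min_x\{\mu F(x)+|x-u|^2/2\}$ and $f_0(u)=\operatorname{dist}(u,C)^2/2$. These Moreau envelopes are $C^1$, with $\nabla f_\mu(u)=u-P_\mu(u)$. For $0<\mu<1/2$, put

$$\psi(\mu,u)=\frac{f_\mu(u)-f_0(u)}{\mu\log(1/\mu)},\qquad\text{so that}\qquad\nabla_u\psi=\frac{P_0(u)-P_\mu(u)}{\mu\log(1/\mu)}.$$

Fix $x_0\in\operatorname{Int}C$. The logarithm is definable because $\theta\log t=F(x_0)-F(tx_0)$. Hence $\psi$ is definable.

We first show that $\psi$ is bounded when $u$ is bounded. Since $F$ is nonincreasing along directions in $C$,

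$$F(P_0(u)+\mu x_0)\le F(\mu x_0)=F(x_0)+\theta\log(1/\mu).$$

Using $P_0(u)+\mu x_0$ as a trial point bounds $\psi$ from above. For the lower bound, note that $f_\mu(u)-f_0(u)\ge\mu F(P_\mu(u))$. Here $P_\mu(u)$ is bounded by (5), and $F$ is bounded below on bounded sets.

On each line parallel to a coordinate axis, $\psi(\mu,\cdot)$ has a uniformly bounded number of intervals of monotonicity. Integrating along these lines shows that, for every cube $Q\subset\mathcal E$,

$$\int_Q|\nabla_u\psi(\mu,u)|\,du\le c_Q\qquad(0<\mu<1/2).\tag{12}$$

Let $D$ be the definable set of points $u_0$ such that $\limsup|\nabla_u\psi|=\infty$ as $(\mu,u)\to(0,u_0)$. Suppose that $\dim D=n$. Then $D$ contains a cube $Q$.

Given $\lambda>0$, let $S=\{(\mu,u):|\nabla_u\psi|>\lambda\}$, and let $\Gamma$ be the part of its boundary lying in $(0,1/2)\times\mathcal E$. Then $\dim\Gamma\le n$ and $\dim(\operatorname{cl}\Gamma\setminus\Gamma)\le n-1$. For almost every $u_0\in Q$, therefore, a small half-ball around $(0,u_0)$ in $\{\mu>0\}$ misses $\Gamma$. This half-ball is connected and meets $S$, so it lies in $S$. Fatou's lemma and (12) give $\lambda\operatorname{vol}Q\le c_Q$. This is impossible for large $\lambda$. ∎

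In the setting of Theorem 1.3 (ii), $\theta$ is the rank of the algebra, $C^*=C$ and $-F'(x)=x^{-1}$; see [12]. The spectral decomposition gives

$$P_\mu(u)=\tfrac12\big(u+(u^2+4\mu e)^{1/2}\big),\tag{13}$$

where $e$ is the identity element. The next lemma adapts McLinden's strict complementarity argument [20] to this setting.

**Lemma 3.2.** *In the setting of Theorem 1.3 (ii), let $r\in\mathcal B$. If $x^*-y^*$ is invertible for some $(x^*,y^*)\in Z(0,r)$, then $z(\cdot,r)$ converges.*

*Proof:* By (13), $x^*+y^*=((x^*-y^*)^2)^{1/2}\in\operatorname{Int}C$. For $(x,y)=z(\mu,r)$ and any $(\hat x,\hat y)\in Z(0,r)$,

$$0\le\langle x-\hat x,y-\hat y\rangle=\mu\big(\theta-\langle\hat x,x^{-1}\rangle-\langle\hat y,y^{-1}\rangle\big).$$

The elements $x$ and $y=\mu x^{-1}$ share a Jordan frame. Hence $x^{-1}-(x+y)^{-1}$ and $y^{-1}-(x+y)^{-1}$ belong to $C$, and

$$\langle\hat x+\hat y,(x+y)^{-1}\rangle\le\theta.\tag{14}$$

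The choice $(\hat x,\hat y)=(x^*,y^*)$ shows that $(x+y)^{-1}$ stays bounded.

Let $(x_i,y_i)$, $i=1,2$, be accumulation points of the trajectory, and put $s_i=x_i+y_i$. Then $s_i\in\operatorname{Int}C$, and (14) gives

$$\langle s_1-s_2,F'(s_1)-F'(s_2)\rangle=\langle s_1,s_2^{-1}\rangle+\langle s_2,s_1^{-1}\rangle-2\theta\le0.$$

Strict convexity yields $s_1=s_2$. Monotonicity then gives $0\le\langle x_1-x_2,y_1-y_2\rangle=-|x_1-x_2|^2$. Thus the two accumulation points coincide. ∎

**The Proof of Theorem 1.3.**

(i) Take $D$ from Lemma 3.1. Since $\Phi$ is Lipschitz, the set $\Sigma=\Phi(D\times\mathcal E)$ has $\sigma$-finite $\mathcal H^{2n-1}$-measure.

Let $0<s\le1$, and let $r\in\mathcal B\setminus\Sigma$ satisfy $\operatorname{osc}(r,\rho)=O(\rho^s)$. By Lemma 2.3, this excludes only an $\mathcal H^{2n-1+s}$-null set. The solution $z^*=(x^*,y^*)$ is unique, the trajectory converges to it, and $x^*-y^*\notin D$ by (7). Thus $g=O(\mu\log(1/\mu))$ in (11), and

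$$|z(\mu,r)-z^*|\le\sqrt2|g|+\operatorname{osc}(r,\sqrt2|g|)=O\big((\mu\log(1/\mu))^s\big).$$

Taking $s=1$ gives the almost-everywhere rate. Letting $s$ decrease to $\alpha$ gives the dimension bound.

(ii) Now take $D=\{u:\det u=0\}$. If $r\in\mathcal S_0$, the convex set $Z(0,r)$ contains a segment of positive length. By Lemma 3.2, all its points satisfy $x-y\in D$. By (7), $\Phi^{-1}(r)\cap(D\times\mathcal E)$ also contains a segment of positive length.

The bounded piece $A_k=(D\times\mathcal E)\cap U(0,k)$ of an algebraic hypersurface has finite $\mathcal H^{2n-1}$-measure. Eilenberg's inequality for Lipschitz maps [13, 2.10.25] gives

$$\int^*\mathcal H^1\big(A_k\cap\Phi^{-1}(r)\big)\,d\mathcal H^{2n-2}(r)\le c\,\mathcal H^{2n-1}(A_k)<\infty.$$

For positive integers $j,k$, the set where the integrand exceeds $1/j$ therefore has finite $\mathcal H^{2n-2}$-measure. These sets cover $\mathcal S_0$.

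Finally, Mignot's theorem [21] states that a maximal monotone operator is differentiable at almost every interior point of its domain. Apply it to $W_0$. For almost every $r\in\mathcal B$, we have $Z(0,r)=\{z^*\}$, and there is a linear map $L$ with

$$\sup_{z'\in Z(0,r+h)}|z'-z^*-Lh|=o(|h|).\tag{15}$$

We may also assume that $r\notin\Phi(D\times\mathcal E)$, so that $u^*=x^*-y^*$ is invertible. Then (13) gives $g=\mu g_0+o(\mu)$ along the trajectory, where $g_0=((u^*)^2)^{-1/2}$. By (11) and (15),

$$z(\mu,r)=z^*+\mu(I-L)(g_0,g_0)+o(\mu).\qquad∎$$

## 4 Proof of Theorem 1.4

Theorems 1.2 and 1.3 give the upper bounds on the dimensions, so only lower bounds are needed. Parts (i) and (iii) use the same staircase function. For (iii), any admissible $\omega$ may be fixed.

Choose $N_k=2^{n_k}$, with positive integers $n_{k+1}\ge(k+1)n_k$, so large that

$$\omega(\mu)\le\sqrt\mu/k!\qquad\text{for }0<\mu\le1/N_k.\tag{16}$$

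Note that $\log k!=o(\log N_k)$. Put

$$\delta_k=\frac1{k!\,N_k},\qquad G(s)=\sum_{k\ge1}\delta_k\,\#\{j:1\le j<N_k,\ j/N_k\le s\},$$

$$I_k(\eta)=\bigcup_{j\in\mathbb Z}\big[j/N_k-\eta,\ j/N_k\big).$$

The function $G$ is nondecreasing and right-continuous, and $0\le G\le G(1)<2$. It is continuous at every non-dyadic point.

**Lemma 4.1.**

(1) *$G$ jumps by at least $\delta_k$ at each $j/N_k\in(0,1)$. It increases by at most $\delta_k/k$ on each open interval between consecutive multiples of $1/N_k$.*

(2) *For $\tau>1$, let $T_\tau$ be the set of non-dyadic $s\in(0,1)$ that lie in $I_k(N_k^{-\tau})$ for all large $k$. Then $\dim T_\tau\ge1/\tau$.*

(3) *Almost every $s\in(0,1)$ lies in $I_k(1/(kN_k))$ for infinitely many $k$.*

*Proof:* (1) The first assertion is immediate. Only the terms with index $l>k$ vary on such an open interval. Their total increase is at most $\sum_{l>k}1/(l!N_k)\le\delta_k/k$.

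(2) This is the Cantor construction of [11, Example 4.7]. If the $k$-th set consists of intervals of length $N_k^{-\tau}$ with spacing $1/N_k$, and $N_{k+1}\ge\max\{N_k^k,4N_k^\tau\}$, then the intersection of the sets has dimension $1/\tau$. Our sequence meets this condition for large $k$. Removing the dyadic points does not change the dimension.

(3) Consider the event that the binary digits of $s$ in positions $n_k+1,\dots,n_k+\lceil\log_2k\rceil$ all equal $1$. For non-dyadic $s$, it implies $s\in I_k(1/(kN_k))$. These events are independent and have probabilities at least $1/(2k)$. The second Borel–Cantelli lemma applies. ∎

**The Proof of Theorem 1.4.**

(i) Put $G^{-1}(t)=\inf\{s:G(s)\ge t\}$, and define the convex function $f(a)=\int_0^aG^{-1}(t)\,dt$ on $[0,G(1)]$. Let

$$K=\{\xi\in\mathbb R^2:0\le\xi_1\le G(1),\ f(\xi_1)\le\xi_2\le2\},\qquad C=\{t(\xi,1):t\ge0,\ \xi\in K\},$$

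$$\mathcal M=\{(a,b)\in\mathbb R^3\times\mathbb R^3:a_3=0,\ b_1=b_2=0\}.$$

The set $\mathcal M$ is the product of a subspace and its orthogonal complement, so it is maximal monotone. Every shift with $p_3>0$ belongs to $\mathcal B$.

Fix any barrier for $C$. Consider a shift with $p_3>0$ and $q_2>0$ such that $s=-q_1/q_2$ is a non-dyadic point of $(0,1)$. The affine function

$$\gamma(\xi)=\xi_2-f(G(s))-s(\xi_1-G(s))$$

satisfies

$$\gamma(\xi)\ge\int_{G(s)}^{\xi_1}(G^{-1}(t)-s)\,dt\ge0\qquad(\xi\in K).$$

The first inequality is an equality on the graph of $f$. In $K$, the function $\gamma$ vanishes only at $\xi^*=(G(s),f(G(s)))$.

Write the center as $(x,y)$, with $x=p_3(\xi,1)$. Since $(y_1,y_2)=(q_1,q_2)$,

$$0\le\langle y,p_3(\tilde\xi,1)\rangle=\theta\mu+p_3q_2\big(\gamma(\tilde\xi)-\gamma(\xi)\big)\qquad(\tilde\xi\in K).\tag{17}$$

Taking $\tilde\xi=\xi^*$ gives $p_3q_2\gamma(\xi)\le\theta\mu$. In particular, $\xi\to\xi^*$ as $\mu\searrow0$.

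We claim that, for all large $k$, if $s\in I_k(\eta)$ and $\eta\le1/(kN_k)$, then

$$\xi_1-G(s)\ge\frac{\delta_k}{4\theta}\qquad\text{at }\ \mu=\mu_k:=\frac{p_3q_2\eta\delta_k}\theta.\tag{18}$$

By Lemma 4.1 (1), $G(s+\eta)\ge G(s)+\delta_k$. The point $\xi'$ on the graph of $f$ with $\xi_1'=G(s)+\delta_k$ therefore has $\gamma(\xi')\le\eta\delta_k$. By (17), $\langle p_3(\xi',1),-F'(x)\rangle\le2\theta$. It follows from (1) that

$$\xi=\lambda\xi'+(1-\lambda)\xi''\qquad\text{for some }\xi''\in K,\quad\text{where }\lambda=\frac1{2\theta}\le\frac12.$$

Hence $\gamma(\xi'')\le2\gamma(\xi)\le2\eta\delta_k$.

Put $\rho=1/(2N_k)$. Lemma 4.1 (1) also gives $G(s)-G(s-\rho)\le\delta_k/k$. Moreover, $G^{-1}\le s-\rho$ on $(0,G(s-\rho)]$. Therefore

$$G(s)-\xi_1''\le\frac{\delta_k}k+\frac{\gamma(\xi'')}\rho\le\frac{5\delta_k}k.$$

Thus $\xi_1-G(s)\ge\delta_k/(2\theta)-5\delta_k/k$, which proves (18) once $k\ge20\theta$.

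Now let $0<\alpha\le1/2$, $\tau>(1-\alpha)/\alpha$ and $s\in T_\tau$. With $\eta=N_k^{-\tau}$, the ratio $\delta_k/\mu_k^\alpha$ is a constant multiple of

$$(k!)^{\alpha-1}N_k^{\alpha\tau+\alpha-1},$$

which tends to infinity. By (18), $r\in\mathcal S_\alpha$. These shifts form a diffeomorphic image of the product of $T_\tau$ and an open subset of $\mathbb R^5$. Hence $\dim\mathcal S_\alpha\ge5+1/\tau$. Letting $\tau$ decrease to $(1-\alpha)/\alpha$ gives the stated dimension.

For almost every $s$, Lemma 4.1 (3) allows the choice $\eta=1/(kN_k)$ for infinitely many $k$. Along these indices $\mu_k=O(k!\,\delta_k^2)$, and $\mu_k\le1/N_k$ eventually. By (16), $\omega(\mu_k)=O(\delta_k/\sqrt{k!})=o(\delta_k)$. So (18) excludes the rate $\omega$ on a set of shifts of positive volume.

(ii) On $\operatorname{Int}\mathbb R^3_+$, let

$$F(x)=-\kappa\sum_{i=1}^3\log x_i+\sin\varphi(x),\qquad\varphi(x)=\log(x_1/x_3).$$

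Put $\|h\|_x^2=\sum_ih_i^2/x_i^2$. The second and third derivatives of $\sin\varphi$ along $h$ are bounded by $c\|h\|_x^2$ and $c\|h\|_x^3$, with an absolute constant $c$. Thus

$$D^2F[h,h]\ge(\kappa-c)\|h\|_x^2,\qquad|D^3F[h,h,h]|\le(2\kappa+c)\|h\|_x^3.$$

For large $\kappa$, it follows that $F$ is a barrier with $\theta=3\kappa$.

Take the maximal monotone subspace $\mathcal M=\{(a,b):a_1+a_2=0,\ b_1=b_2,\ b_3=0\}$. The conditions $p_1+p_2>0$, $q_1=q_2$ and $q_3>0$ define a five-dimensional subset of $\mathcal B$. On it, the centers satisfy

$$x_1+x_2=p_1+p_2,\qquad\frac{x_1}{x_2}=1-\frac{\cos\varphi}\kappa,\qquad x_3=\frac{\mu(\kappa+\cos\varphi)}{q_3}.$$

As $\mu\searrow0$, the coordinate $x_1$ stays away from zero and $x_3\to0$. So $\varphi$ tends continuously to infinity, and $x_1/x_2$ has no limit. Since $x_2$ also stays away from zero, the trajectory does not converge.

(iii) Take the maximal monotone set $\mathcal M=\{(a,b):G(b-)\le a\le G(b)\}$. Every shift with $p>0$ lies in $\mathcal B$. Let $p>0$, and let $s=-q\in(0,1)$ be non-dyadic. The center has $x=p+a$, where $(a,b)\in\mathcal M$ and $b=s+\mu/x$. Since $p\le x<p+2$, we have $x\to p+G(s)$ as $\mu\searrow0$, and

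$$x\ge p+G\Big(s+\frac\mu{p+2}\Big).\tag{19}$$

Let $\tau>1/\alpha$ and $s\in T_\tau$. At $\mu_k=(p+2)N_k^{-\tau}$, inequality (19) shows that $x$ exceeds its limit by at least $\delta_k$, for large $k$. Since $\delta_k/\mu_k^\alpha\to\infty$, we get $\dim\mathcal S_\alpha\ge1+1/\tau$. Now let $\tau$ decrease to $1/\alpha$.

For the last assertion, take $U=U((1,-1/2),1/4)$. The function $G$ jumps by at least $\delta_1$ at $1/2$. By (19), $\ell(0,\mu;r)\ge\delta_1$ for almost every $r\in U$ with $1/2-\mu/4\le-q<1/2$. For small $\mu$, this strip has area at least a constant multiple of $\mu$.

(iv) Let $A$ be the compact set of sums $\sum_{i\ge1}\varepsilon_i2^{-i}$, where $\varepsilon_i\in\{0,1\}$ and $\varepsilon_i=0$ whenever $k^3<i\le k^3+k$ for some $k$. The prescribed positions have density zero, so the mass distribution principle [11, Chapter 4] gives $\dim A=1$.

Put $\phi(t)=\operatorname{dist}(t,A)^2/2$. The function $t^2/2-\phi(t)=\max_{c\in A}(ct-c^2/2)$ is convex. Hence $a_2^2/2-a_1\phi(a_2)$ is convex in $a_2$ and affine in $a_1$ on $[0,1]\times\mathbb R$. The operator associated with a concave-convex function is monotone [24, Chapter 12]. It follows that the pairs $(a,b)$ satisfying

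$$0\le a_1\le1,\qquad b_1\in\phi(a_2)+N_{[0,1]}(a_1),\qquad b_2=a_2-a_1\phi'(a_2),$$

with $\phi$ differentiable at $a_2$, form a monotone set. Here $N_{[0,1]}$ is the normal cone. Let $\mathcal M$ be any maximal monotone extension of this set.

Take $p=(p_1,-c)$ and $q=(0,-c)$, where $0<p_1<1$ and $c\in A$ is a limit from the right of points of $A$. This excludes only countably many $c\in A$, so these shifts form a set of dimension $2$. We exhibit two sequences of centers with different limits. Their existence also shows that $r\in\mathcal B$.

For the first sequence, take $a_2=c+t\in A$ with $t\searrow0$, and put $a_1=1$ and $b_1=t^2/(1+p_1)$. Since $\phi=\phi'=0$ on $A$, we have $x_2=y_2=t$ and $x_1y_1=t^2$. These points are centers with $\mu=t^2\to0$ and $x_1=p_1+1$.

For the second, let $c_k$ be the sum of the first $k^3$ terms of the expansion of $c$. The set $A$ misses the open interval $(c_k+2^{-k^3-k},\,c_k+2^{-k^3})$. Let $g_k\ge c$ be the largest point of $A$ to the left of this interval, and put

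$$\rho_k=2^{-k^3}/4,\qquad a_2=g_k+\rho_k,\qquad\kappa_k=(a_2-c)/\rho_k.$$

For $k\ge2$, we have $\phi(a_2)=\rho_k^2/2$, $\phi'(a_2)=\rho_k$ and $1\le\kappa_k\le1+2^{2-k}$. Choose

$$a_1=\frac{\kappa_k^2-p_1/2}{\kappa_k+1/2}\ \longrightarrow\ \frac{2-p_1}3\in(0,1).$$

For large $k$, the resulting point of $\mathcal M+r$ has positive coordinates and satisfies

$$x_1y_1=\tfrac12(a_1+p_1)\rho_k^2=\kappa_k(\kappa_k-a_1)\rho_k^2=x_2y_2.$$

These points are centers with $\mu\to0$ and $x_1\to p_1+(2-p_1)/3\ne p_1+1$. Therefore $r\in\mathcal S_0$. ∎

## 5 Concluding Remarks.

The dimension bounds are also attained for every larger $n$. To an example of Theorem 1.4, append the cone $\mathbb R^k_+$ with its logarithmic barrier and the maximal monotone set $\{0\}\times\mathbb R^k$. The new coordinates of the center are $x_i=p_i$ and $y_i=\mu/p_i$. Each exceptional set considered there gains $2k$ dimensions.

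In the almost-everywhere assertions, strict feasibility may be replaced by feasibility. The feasible shifts form the set $(C\times C^*)-\mathcal M$, which has interior $\mathcal B$ and lies in $\operatorname{cl}\mathcal B$. The set $\mathcal B$ is convex, being the interior of the domain of the maximal monotone operator $W_0$. Its boundary therefore has volume zero.

For the length of the primal trajectory, it suffices to perturb $q$. With $p$ fixed, (6) reads $\langle\Delta x,\Delta q\rangle\le\theta(\sqrt\mu-\sqrt\nu)^2$. The proof of (9), carried out in the variables $(t,q)$, gives $|\partial_tx|^2\le-4\theta\operatorname{div}_qx$. Hence, for every $p$, the primal trajectory has finite length on $(0,1]$ for almost every $q$ with $(p,q)\in\mathcal B$.

We have not determined the largest possible dimension of the null set of shifts with $\ell(0,1;r)=\infty$. Nor do we prove that the logarithmic factor in Theorem 1.3 (i) is necessary.

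## References

[1] Alberti, G., L. Ambrosio (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift* **230** 259–316.

[2] Alizadeh, F., J.-P.A. Haeberly, M.L. Overton (1997). Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming* **77** 111–128.

[3] Bolte, J., A. Daniilidis, A.S. Lewis (2011). Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research* **36** 55–70.

[4] Bolte, J., E. Pauwels (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* **195** 553–603.

[5] Carlier, G., A. Delalande, Q. Mérigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

[6] Chua, C.B., L.T.K. Hien (2015). A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets. *SIAM Journal on Optimization* **25** 1034–1063.

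[7] Chua, C.B., Z. Li (2013). A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. *SIAM Journal on Optimization* **23** 745–769.

[8] Cummins, M., M. Santamaria, B. O'Donoghue (2026). Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403.

[9] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

[10] Dür, M., B. Jargalsaikhan, G. Still (2017). Genericity results in linear conic programming—a tour d'horizon. *Mathematics of Operations Research* **42** 77–94.

[11] Falconer, K. (2003). *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, Chichester.

[12] Faraut, J., A. Korányi (1994). *Analysis on Symmetric Cones*. Oxford University Press, Oxford.

[13] Federer, H. (1969). *Geometric Measure Theory*. Springer, New York.

[14] Gilbert, J.C., C.C. Gonzaga, E. Karas (2005). Examples of ill-behaved central paths in convex optimization. *Mathematical Programming* **103** 63–94.

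[15] Graña Drummond, L.M., Y. Peterzil (2002). The central path in smooth convex semidefinite programs. *Optimization* **51** 207–233.

[16] Güler, O. (1993). Existence of interior points and interior paths in nonlinear monotone complementarity problems. *Mathematics of Operations Research* **18** 128–147.

[17] Halická, M., E. de Klerk, C. Roos (2002). On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization* **12** 1090–1099.

[18] Luo, Z.-Q., J.F. Sturm, S. Zhang (1998). Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization* **8** 59–81.

[19] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, Cambridge.

[20] McLinden, L. (1980). The complementarity problem for maximal monotone multifunctions. R.W. Cottle, F. Giannessi, J.L. Lions, eds., *Variational Inequalities and Complementarity Problems*, Wiley, New York, 251–270.

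[21] Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis* **22** 130–185.

[22] Nesterov, Y., A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

[23] Pataki, G., L. Tunçel (2001). On the generic properties of convex optimization problems in conic form. *Mathematical Programming* **89** 449–457.

[24] Rockafellar, R.T., R.J-B Wets (1998). *Variational Analysis*. Springer, Berlin.

[25] Shida, M., S. Shindoh, M. Kojima (1997). Centers of monotone generalized complementarity problems. *Mathematics of Operations Research* **22** 969–976.

[26] Zajíček, L. (1978). On the points of multiplicity of monotone operators. *Commentationes Mathematicae Universitatis Carolinae* **19** 179–189.
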